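# ON EXACT SUBDIFFERENTIAL CALCULUS IN A REFLEXIVE SPACE WHOSE CLOSED CONVEX CONES ARE ESSENTIALLY PRIME

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous construisons un espace de Banach réflexif de dimension infinie où tout cône convexe fermé inclus dans une somme finie de convexes fermés est essentiellement inclus dans l'un d'eux. Il en résulte, dans cet espace, une condition nécessaire pour la formule exacte du sous-différentiel d'une somme.

ABSTRACT. We construct an infinite dimensional reflexive Banach space in which a closed convex cone lying in a finite sum of closed convex sets is essentially contained in one of them, that is, contained up to a dilation, finite dimensional corrections and arbitrarily small errors. The same holds in its dual and in all quotients of its subspaces. In these spaces, if the subdifferential sum formula holds at one point with nonempty sides, then the normal cone to the common domain is essentially contained in a single subdifferential. For lower semicontinuous functions, the Attouch–Brézis and Combari–Laghdir–Thibault conditions reduce there to the Moreau–Rockafellar condition, relative to an affine subspace of finite codimension in the affine hull of the two domains.

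## 1. Introduction.

The equality $\partial(f+g)(\bar x)=\partial f(\bar x)+\partial g(\bar x)$ for convex functions has been obtained under weaker and weaker hypotheses. Moreau and Rockafellar assumed one function to be continuous at a point of the domain of the other. For lower semicontinuous functions on Banach spaces, Rockafellar [17], Robinson [16] and Attouch and Brézis [5] required only that $\operatorname{dom}f-\operatorname{dom}g$ be large. Azé [6], and then Combari, Laghdir and Thibault [9] in locally convex spaces, brought both kinds of hypotheses under one condition on sublevel sets. Later work includes the dual closedness condition of Burachik and Jeyakumar [8] and the study by Ernst and Théra [10] of the sense in which interiority is necessary.

The later conditions allow the two functions to play equal parts, and the first one does not. Indeed, if $g$ is finite and continuous at $e\in\operatorname{dom}f$, then every normal to $\operatorname{dom}f\cap\operatorname{dom}g$ at $\bar x$ which vanishes at $e-\bar x$ is already normal to $\operatorname{dom}f$. The indicator functions of two complementary infinite dimensional closed subspaces of a Hilbert space show that the formula can hold with no such asymmetry. This leaves open whether every infinite dimensional Banach space allows a real gain over the Moreau–Rockafellar condition.

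We show that it does not. We construct a reflexive space in which the asymmetry, in an approximate form, accompanies *every* instance of the formula with nonempty sides. No qualification condition or semicontinuity is assumed, and one point is enough. The conclusion therefore limits all qualification conditions at once. For lower semicontinuous functions on this space, the condition of [9] is moreover equivalent to that of Moreau and Rockafellar up to finitely many dimensions.

The closest earlier results are linear. Gowers and Maurey [12] found the first hereditarily indecomposable space. Ferenczi's spaces with indecomposable subquotients [11] cover the case of the indicator functions of two closed subspaces. Our theorem on cones is false in the Gowers–Maurey space (Remark 1), and it is closer to the scalar-plus-compact property, first obtained in a nonreflexive space by Argyros and Haydon [2]. The recent preprint [18] constructs a reflexive space all of whose infinite dimensional closed subspaces have that property. Our space has it together with all quotients of its subspaces (Proposition 1). We use no result of [18] and claim no priority for the reflexive scalar-plus-compact problem.

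Several ingredients of the construction are borrowed. The coding is due to Maurey and Rosenthal [14] and to Gowers and Maurey [12]. Saturation under constraints, and the $\ell_p$-sum of a sequence of seminorms, come from Odell and Schlumprecht [15]. Well-founded families of special sequences, and the merging of functionals after removal of their first terms, appear in the work of Argyros and Motakis [3, 4]. We combine them so that arbitrary weakly null sequences of vectors and of functionals can be treated together, with the same nonnegative coefficients.

Section 2 introduces the relevant property (P), and Section 3 constructs a space having it. Section 4 contains the theorem on cones and its application to the sum formula. Qualification conditions are compared in Section 5.

## 2. Notations and definitions.

All spaces are real. The closed unit ball of a Banach space $E$ is $\mathbb B_E$. We use $\operatorname{dom}f$, $\partial f$ and $[f\le\lambda]$ in their usual meaning, and $N_C(\bar x)$ is the normal cone to a convex set $C$ at $\bar x$.

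**Definition 1.** A convex cone $K\subset E$ is *essentially contained* in a nonempty convex set $C$ if, for every $\varepsilon>0$, there are a number $r>0$, a closed subspace $H$ of finite codimension and a subspace $F$ of finite dimension such that
$$K\cap H\cap\mathbb B_E\subset rC+F+\varepsilon\mathbb B_E. \tag{1}$$

Translating $C$ does not affect this relation. When $C$ is a cone, the factor $r$ can be omitted.

**Definition 2.** A separable reflexive Banach space $E$ has *property* (P) if there is $M\ge1$ for which the following holds. Let $(x_n^i)_n\subset\mathbb B_E$ and $(\varphi_n^j)_n\subset\mathbb B_{E^*}$ be finitely many weakly null sequences with $\langle\varphi_n^j,x_n^i\rangle\to0$ for all $i,j$, and let $\varepsilon>0$. Then there is a finitely supported sequence of numbers $a_n\ge0$, with $\sum a_n^2=1$, such that one of the two quantities
$$\max_i\Big\|\sum_na_nx_n^i\Big\|,\qquad \max_j\Big\|\sum_na_n\varphi_n^j\Big\|$$
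is at most $M$ and the other is at most $\varepsilon$.

**Lemma 1.** *Property (P) passes to duals, closed subspaces and quotients.*

*Proof.* The definition is symmetric in $E$ and $E^*$. Let $Z$ be a closed subspace, and consider finitely many weakly null sequences in $\mathbb B_{Z^*}$. Extend their terms to $E$ with the same norms, and pass to a subsequence along which the extensions converge weakly. The limits vanish on $Z$. Subtracting them gives weakly null extensions of norm at most $2$, so $Z$ has (P) with constant $2M$. Finally, a quotient of $E$ is the dual of a closed subspace of $E^*$. ∎

## 3. A space with property (P).

Let $c_{00}$ be the space of finitely supported sequences indexed by $\mathbb N=\{1,2,\dots\}$, paired with itself, and let $(e_i)$ be its unit vectors. For a sequence $u$ and $I\subset\mathbb N$, the sequence $Iu$ equals $u$ on $I$ and $0$ elsewhere. We write $u\prec v$ if $\max\operatorname{supp}u<\min\operatorname{supp}v$, and similarly for sets of integers. Inequalities between sequences are coordinatewise. The *windows*
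$$J_t:=\{l_t-t,\dots,l_t+t\},\qquad l_t:=t^2+t\qquad(t\in\mathbb N)$$
form a partition of $\mathbb N$.

Consider the countably many finite sequences $(\Theta_1,t_1,\dots,\Theta_s,t_s)$, where $t_i\in\mathbb N$ and $\Theta_i$ is a nonempty finite set of nonzero rational elements of $c_{00}$. Fix an injection $\sigma$ from these sequences into the even integers, whose value exceeds $t_s$ and $\max\operatorname{supp}\theta$ for all $\theta\in\Theta_s$. We call $(\Theta_s,t_s)_{s\le d}$ a *chain* if

- $\theta\prec\theta'$ whenever $\theta\in\Theta_s$ and $\theta'\in\Theta_{s+1}$;- $d\le\min\operatorname{supp}\theta$ for all $\theta\in\Theta_1$;
- $t_1$ is odd, and $t_{s+1}=\sigma(\Theta_1,t_1,\dots,\Theta_s,t_s)$ for $s<d$.

For two chains we then have
$$t_s=t'_r\ \Longrightarrow\ r=s\ \text{ and }\ (\Theta_i,t_i)=(\Theta'_i,t'_i)\text{ for all }i<s. \tag{2}$$

We define absolutely convex subsets $W_k$ and $V_p$ of $c_{00}$, for $k,p\in\mathbb N$. For $J\subset\mathbb N$, let $U(J)$ be the set of finite sums $\sum_{k\in J}\lambda_kw_k$ with $w_k\in W_k$ and $\sum|\lambda_k|^{4/3}\le1$. Call a sequence $v_1\prec\dots\prec v_d$ of nonzero elements *admissible* if $v_1\in V_1$ and $v_{m+1}\in V_{\max\operatorname{supp}v_m}$ for $m<d$. The sets $W_k$ and $V_p$ are the smallest absolutely convex sets obeying the following rules.

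(a) $V_p$ contains all the $e_i$, and it contains $U([p,\infty))$.

(b) $W_k$ contains $2^{-k-1}(v_1+\dots+v_d)$ whenever $(v_m)$ is admissible and $d\le4^k$.

(c) $V_p$ contains the *special functionals of order $p$*. These are the elements $\frac12I(\theta_1+\dots+\theta_d)$, where $I$ is an interval, $(\Theta_s,t_s)_{s\le d}$ is a chain, $\theta_s\in\Theta_s\cap U(J_{t_s})$, and $t_s\ge p$ whenever $I\theta_s\ne0$.

These sets are obtained in countably many stages, starting from $\{0\}$, by applying the rules and taking absolutely convex hulls. Induction on the stage shows that $V_p$ decreases with $p$ and that all the sets are stable under restriction to intervals. It also shows that the coordinates are bounded by $1$ on $V_p$ and by $2^{-k-1}$ on $W_k$.

For $x\in c_{00}$ put
$$\|x\|:=\sup_{v\in V_1}\langle v,x\rangle,\qquad \pi_k(x):=\sup_{w\in W_k}\langle w,x\rangle,\qquad\pi(x):=(\pi_k(x))_{k\ge1},$$
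and let $S_p(x)$ be the supremum of $|\langle\psi,x\rangle|$ over the special functionals of order $p$. Let $X$ be the completion of $(c_{00},\|\cdot\|)$. Then $(e_i)$ is a normalized basis of $X$, and restrictions to intervals are contractions. The rules give
$$\sup_{v\in V_p}\langle v,x\rangle=\max\big\{\|x\|_\infty,\ \|[p,\infty)\pi(x)\|_4,\ S_p(x)\big\},\qquad \sup_{\theta\in U(J)}\langle\theta,x\rangle=\|J\pi(x)\|_4. \tag{3}$$

Let $\psi=\frac12I\sum\theta_s$ be special, let $p\in\mathbb N$ and put $I':=I\cap[p,\infty)$. If $I'\psi\neq0$ and $s$ is the first index with $I'\theta_s\ne0$, then
$$I'\psi=\tfrac12I'\theta_s+\psi',\qquad\text{where $\psi'$ is special of order }p. \tag{4}$$
This holds because the later indices of the chain exceed $\max\operatorname{supp}\theta_s\ge p$.

The next three lemmas show that a normalized sum of $4^l$ well separated vectors has roughly the profile $\pi$ of its terms, shifted by $l$, and that functionals behave in the same way. Both can thus be moved into a prescribed window at bounded cost.

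**Lemma 2.** *Let $N=4^l$ with $l\ge1$. Let $x_1,\dots,x_N\in\mathbb B_X$ be supported in finite intervals $I_1\prec\dots\prec I_N$, and put $p:=\min I_1$. Let $c,h_1,\dots,h_N$ be nonnegative sequences with $\|c\|_4\le1$. Assume that*

(i) *$\pi(x_n)\le c+h_n$ for all $n$, and $\|\sum_{n\in G}h_n\|_4\le2|G|^{1/4}$ for all $G\subset\{1,\dots,N\}$;*

(ii) *$N\|[p,\infty)c\|_4\le1$;*

(iii) *$S_p(x_1+\dots+x_N)\le3$.*

*Then $x:=2^{-l}\sum x_n$ satisfies $\|x\|\le60$ and*
$$\pi_i(x)\le2^{-i-1}\|x\|+b_{i-l}+\rho_i\qquad(i\in\mathbb N), \tag{5}$$
*where $\rho\ge0$, $\|\rho\|_4\le4\cdot2^{-l/2}$, and $b_j:=2\cdot2^{-|j|/2}+8\sum_k2^{-|j-k|}c_k$ for $j\in\mathbb Z$.*

*Proof.* Special functionals of order $p$ remain so when restricted to intervals. Hence (3) and the assumptions give, for every interval $G$ of indices,
$$\Big|\Big\langle v,\sum_{n\in G}x_n\Big\rangle\Big|\le3|G|^{1/4}\qquad(v\in V_p). \tag{6}$$

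Take $w=2^{-i-1}(v_1+\dots+v_d)$ as in rule (b). In estimating $\langle w,x\rangle$ we may restrict $w$ to $[p,\infty)$, so that $v_m\in V_p$ for $m\ge2$. The term $v_1$ contributes at most $2^{-i-1}\|x\|$. Say that $v_m$ *meets* $I_n$ if the smallest interval containing its support does, and let $d_n$ be the number of $m\ge2$ for which this happens.

The indices $n$ with $d_n=1$ fall into disjoint intervals $G_m$, according to the term $v_m$ which meets $I_n$. At most $4^{\min(i,l)}$ of these intervals are nonempty. By (6) and Hölder's inequality, their contribution is at most
$$3\cdot2^{-i-l-1}\sum_m|G_m|^{1/4}\le3\cdot2^{-i-l-1}\,4^{3\min(i,l)/4}\,4^{l/4}\le2\cdot2^{-|i-l|/2}.$$

Now consider the indices with $d_n\ge2$. Two consecutive terms can both meet $I_n$ for at most one $n$, so these $d_n$ have sum at most $2\cdot4^i$. For $1\le k\le i$, the number $N_k$ of indices with $4^{k-1}<d_n\le4^k$ therefore satisfies
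$$N_k\le\min(4^l,\,8\cdot4^{i-k}).$$
For such an index, the $d_n$ terms meeting $I_n$ form an admissible sequence. The value of their sum at $x_n$ is thus at most $2^{k+1}\pi_k(x_n)$ in absolute value. With $h:=\sum h_n$, the total contribution is at most
$$\sum_{k\le i}2^{k-i-l}\big(N_kc_k+h(k)\big)\le8\sum_k2^{-|i-l-k|}c_k+\rho_i,\qquad\rho_i:=2^{-l}\sum_{k\le i}2^{k-i}h(k).$$
Young's convolution inequality gives $\|\rho\|_4\le2^{1-l}\|h\|_4\le4\cdot2^{-l/2}$. This proves (5).

The same inequality gives $\|b\|_4\le3+24$. Hence $\|\pi(x)\|_4\le\frac12\|x\|+30$. By (4) and (iii), $S_1(x)\le\frac12\|x\|+3$. Since $\|x\|_\infty\le1$, formula (3) yields $\|x\|\le\frac12\|x\|+30$. ∎

For a sequence $(x_n)$ and a nonempty finite set $A\subset\mathbb N$, write $x[A]:=|A|^{-1/2}\sum_{n\in A}x_n$.

**Lemma 3.** *Let $x_n\in\mathbb B_X$ be supported in finite intervals $I_1\prec I_2\prec\cdots$. There exist an infinite set $L\subset\mathbb N$ and numbers $\eta_t\to0$ with the following property. If $A\subset L$, $|A|=4^{l_t}$ and $\min A$ is large enough in terms of $t$, then, with $p:=\min I_{\min A}$,*
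$$\|x[A]\|\le60,\qquad S_p(x[A])\le\eta_t,\qquad\pi_i(x[A])\le30\cdot2^{-i}+\delta_i\quad(i\notin J_t),$$
*for some nonnegative sequence $\delta$ with $\|\delta\|_4\le\eta_t$.*

*Proof.* We pass freely to subsequences and relabel. Assume that $\pi(x_n)$ converges coordinatewise to $c$, so that $\|c\|_4\le1$. Put $P_0:=1$ and $P_n:=\max I_n$. We may assume that
$$\pi(x_n)\le[1,\min I_n)c+R_n\pi(x_n)+\gamma_n,\qquad\gamma_n\ge0,\quad\|\gamma_n\|_4\le P_{n-1}^{-3}, \tag{7}$$
where the intervals $R_1\prec R_2\prec\cdots$ are finite unions of windows. Indeed, if the preceding ones cover $[1,q]$, choose the next vector so that $\min I_n>q$ and $\pi(x_n)$ is close to $c$ on $[1,q]$. Then take $R_n=(q,q']$ with $q'$ large.

For $P\in\mathbb N$, let $T_n(P)$ be the set of $t$ such that $J_t\subset R_n$ and $\|J_t\pi(x_n)\|_4>P^{-3}$. It has at most $P^{12}$ elements. Say that $n<n'$ are *$P$-linked* if some chain of length at most $P$ has an index in $T_n(P)$ and an index in $T_{n'}(P)$. The second index comes later in the chain, and by (2) it determines its fewer than $P$ predecessors. Thus $n'$ is $P$-linked to at most $P^{13}$ smaller integers.

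By Ramsey's theorem, every infinite set therefore has an infinite subset with no $P$-linked pair. A diagonal choice gives an infinite set $L$ such that, for each $n_0\in L$, no two elements of $L$ greater than $n_0$ are $P_{n_0}$-linked.

Let $A\subset L$ have $N=4^{l_t}$ elements, with $\min A\ge3$ so large that $p\ge2N$ and $\|[p,\infty)c\|_4\le1/(2N)$. Assumptions (i) and (ii) of Lemma 2 hold for $(x_n)_{n\in A}$, with $h_n:=R_n\pi(x_n)+\gamma_n$.

To check (iii), let $\psi=\frac12I\sum\theta_s$ be special of order $p$. Let $n_0$ be the first element of $A$ with $\langle\psi,x_{n_0}\rangle\ne0$, if there is one, and put $P:=P_{n_0}\ge p$. The chain of $\psi$ has length at most $P$. So it has an index in $T_n(P)$ for at most one $n\in A$ with $n>n_0$.

For any other $n>n_0$ in $A$, bound $|\langle\psi,x_n\rangle|$ by the sum of $\|J_{t_s}\pi(x_n)\|_4$ over those $s$ for which $I\theta_s$ does not vanish on $I_n$. The first such $s$ has $t_s\ge p$, and all the others have $t_s>\min I_n$. By (7),
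$$|\langle\psi,x_n\rangle|\le\|[p,\infty)c\|_4+2P\cdot P^{-3}\le1/N.$$
The two exceptional indices contribute at most $1$ each, so (iii) holds.

Lemma 2 now gives the result, with $\eta_t:=(\sum_{|j|>t}b_j^4)^{1/4}+4\cdot2^{-l_t/2}$. These numbers tend to $0$ because $b\in\ell_4(\mathbb Z)$ depends only on $c$. ∎

**Lemma 4.** *Let $\varphi_n\in V_1$ be supported in finite intervals $I_1\prec I_2\prec\cdots$. There exist an infinite set $L\subset\mathbb N$ and numbers $\eta_t\to0$ such that, in the norm of $X^*$,*
$$\operatorname{dist}\big(\varphi[A],\,6U(J_t)\big)\le\eta_t\qquad\text{whenever }A\subset L,\ |A|=4^{l_t}.$$

*Proof.* Let $I$ be a finite interval with least element $p$. Let $W_k(I)$ be the absolutely convex hull of the functionals in rule (b) whose terms are supported in $I$ and satisfy $v_1\in V_p$. Let $Y(I)$ be the absolutely convex set of finite sums $v+\sum\beta_kw_k$, where $v\in\alpha V_p$ is supported in $I$, $w_k\in W_k(I)$, $\alpha,\beta_k\ge0$ and $\alpha+\|\beta\|_{4/3}\le1$. We claim that
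$$I\varphi\in2Y(I)\qquad(\varphi\in V_1). \tag{8}$$

We use induction on the stage, and it suffices to consider the elements supplied by the rules. The claim is clear for $e_i$. If $w$ is given by rule (b), separate the first nonzero term of $Iw$ from the others. The induction hypothesis gives $Iw\in W_k(I)+2^{-k}Y(I)$, and this extends to absolutely convex combinations. Since $\sum_k2^{-k}=1$, the claim follows for elements of $U(\mathbb N)$. It then follows for special functionals by (4).

By (8) we can write $\varphi_n=v_n+\sum_k\beta_k^nw_k^n$, where $v_n\in\alpha_nV_{\min I_n}$ is supported in $I_n$, $w_k^n\in W_k(I_n)$ and $\alpha_n+\|\beta^n\|_{4/3}\le2$. After extraction and relabelling, $\beta^n$ converges coordinatewise to some $\beta$ with $\|\beta\|_{4/3}\le2$, and
$$\sum_{k<q_n}|\beta_k^n-\beta_k|\le2^{-n},\qquad\text{where }q_1:=1,\quad q_n:=\max I_{n-1}.$$
Adding the terms with $k\ge q_n$ to $v_n$, we obtain
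$$\varphi_n=v_n'+\sum_{k<q_n}\beta_kw_k^n+r_n,\qquad v_n'\in2V_{q_n},\quad\|r_n\|\le2^{-n}.$$

Let $|A|=4^l$ with $l=l_t$. The nonzero elements $v_n'/2$, $n\in A$, form an admissible sequence, so $v'[A]\in4W_l$. Moreover
$$2^{-l}\sum_{n\in A}W_k(I_n)\subset W_{k+l}.$$
For generators this follows by concatenating the admissible sequences, and the general case follows by convexity.

Thus, up to an error of norm at most $2^{-l}$, the functional $\varphi[A]$ is a finite sum $4w_l+\sum_{k\ge1}\beta_kw_{l+k}$ with $w_i\in W_i$. The first term together with the terms $k\le t$ lies in $6U(J_t)$. The remainder has norm at most $\|(t,\infty)\beta\|_{4/3}$, which tends to $0$. ∎

**Theorem 1.** *The space $X$ is reflexive and has property (P).*

*Proof.* By James' theorem [13], a space with a shrinking and boundedly complete basis is reflexive. If $(e_i)$ were not shrinking, some $\varphi\in X^*$ would be at least $1$ on each term of a block sequence in $\mathbb B_X$. Lemma 3 would give $2^{l_t}\le60\|\varphi\|$ for every $t$, which is impossible.

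If $(e_i)$ were not boundedly complete, there would be a block sequence $(x_n)$ with $\|x_n\|>1$ and bounded partial sums. Choose $\varphi_n\in V_1$, supported in the same intervals, with $\langle\varphi_n,x_n\rangle>1$. The functionals $\varphi[A]$ of Lemma 4 are uniformly bounded, but they exceed $2^{l_t}$ on long partial sums. This is again impossible, so $X$ is reflexive. In particular, the convex set $V_1$, which is weak\* dense in $\mathbb B_{X^*}$, is norm dense in it.

Take sequences $(x_n^i)$ and $(\varphi_n^j)$ as in Definition 2, and let $0<\varepsilon<1$. After extraction, and perturbations whose norms have sum at most $\varepsilon/2$, we may assume that $x_n^i\in\mathbb B_X$ and $\varphi_n^j\in V_1$ are supported in common intervals $I_1\prec I_2\prec\cdots$. The pairings still tend to $0$. Repeated use of Lemmas 3 and 4 gives a set $L$ and numbers $\eta_t\to0$ which serve for all these sequences.

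Fix $N=4^l$ with $13/\sqrt N\le\varepsilon/2$, and put $\eta:=1/(2N)$. Choose an odd $t_1$ such that $\eta_t<\eta$ for all $t\ge t_1$. We construct sets $A_1\prec\dots\prec A_N$ and a chain of length $N$.

Given $t_s$, take $A_s\subset L$ with $4^{l_{t_s}}$ elements, so far out that Lemma 3 applies and $|\langle\varphi_n^j,x_n^i\rangle|\le\eta$ for $n\in A_s$. Let $\hat I_s$ be the smallest interval containing the $I_n$ with $n\in A_s$. We also require $p:=\min\hat I_1\ge2N$. By Lemma 4 there are nonzero rational $\theta_s^j\in U(J_{t_s})$, supported in $\hat I_s$, such that
$$\|\varphi^j[A_s]-6\theta_s^j\|<\eta.$$
They can be taken rational because the elements of $U(J_{t_s})$ supported in $\hat I_s$ form a convex set with nonempty interior in $\mathbb R^{\hat I_s}$. Let $\Theta_s$ be the set of the $\theta_s^j$, and define $t_{s+1}$ by means of $\sigma$.

Each $\frac12\sum_s\theta_s^j$ is special. Hence
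$$\Big\|\sum_{s\le N}\varphi^j[A_s]\Big\|\le12+N\eta\le13. \tag{9}$$

Now fix $i$ and put $y_s:=x^i[A_s]/60\in\mathbb B_X$. Since $|\langle\varphi^j[A_s],y_s\rangle|\le\eta$, we have
$$|\langle\theta,y_s\rangle|\le\eta\qquad(\theta\in\Theta_s). \tag{10}$$
With $c:=(2^{-k-1})_k$, Lemma 3 gives $\pi(y_s)\le c+J_{t_s}\pi(y_s)+\delta^s$, where $\delta^s\ge0$ and $\|\delta^s\|_4\le\eta$. The windows $J_{t_s}$ are disjoint, and $\|[p,\infty)c\|_4\le2^{-p}\le\eta$. So $(y_s)$ satisfies (i) and (ii) of Lemma 2.

To check (iii), let $\psi=\frac12I\sum_r\theta'_r$ be special of order $p$, with chain $(\Theta'_r,t'_r)$. Suppose $\langle\psi,y_s\rangle\ne0$. Formula (4), applied at $\min\hat I_s$, and Lemma 3 give an index $r=r(s)$ such that $t'_r\ge p$ and
$$|\langle\psi,y_s\rangle|\le\tfrac12|\langle I\theta'_r,y_s\rangle|+\eta.$$

If $t'_r\ne t_s$, then $|\langle I\theta'_r,y_s\rangle|\le\|J_{t'_r}\pi(y_s)\|_4\le2\eta$.

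If $t'_r=t_s$, then $r=s$ by (2). For every such $s$ except the largest, (2) also gives $\theta'_s\in\Theta_s$. The interval $I$ contains or misses all but at most two of the $\hat I_s$. So, with at most three exceptions, (10) gives $|\langle I\theta'_s,y_s\rangle|\le\eta$. In the exceptional cases this quantity is at most $1$.

Altogether $|\langle\psi,\sum y_s\rangle|\le\frac32+2N\eta\le3$, which is (iii). Lemma 2 yields $\|N^{-1/2}\sum y_s\|\le60$.

Finally put $a_n:=(N|A_s|)^{-1/2}$ for $n\in A_s$, and $a_n:=0$ elsewhere. Then $\sum a_n^2=1$ and $\|\sum a_nx_n^i\|\le3600$. By (9), $\|\sum a_n\varphi_n^j\|\le\varepsilon/2$. Undoing the perturbations gives (P) with $M=3601$. ∎

## 4. The main result.

In this section and the next, $E$ is a space with property (P). By Theorem 1 and Lemma 1, it may be $X$, $X^*$, or any quotient of a closed subspace of one of them.

**Theorem 2.** *Let $C_1,\dots,C_m$ be closed convex subsets of $E$, let $z\in C_1+\dots+C_m$, and let $K$ be a closed convex cone such that*
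$$K\subset\mathbb R_+(C_1+\dots+C_m-z).$$
*Then $K$ is essentially contained in one of the sets $C_j$.*

*Proof.* After translations, $z=0$ and $0\in C_j$ for all $j$. The set $D:=\sum_j(C_j\cap\mathbb B_E)$ is weakly compact, and $K\subset\bigcup_n nD$. By Baire's theorem, some $nD$ contains a nonempty relatively open subset of $K$. As $K$ is a convex cone, rescaling gives $w\in K$ and $R>0$ such that
$$w+(K\cap\mathbb B_E)\subset RD. \tag{11}$$

Suppose the conclusion is false. Then there is $\varepsilon>0$ for which (1) fails for every $C_j$ and all $r,H,F$. Take dense sequences $(y_n)$ in $E$ and $(y_n^*)$ in $E^*$, and put
$$F_n:=\operatorname{Vect}\{w,y_1,\dots,y_n\},\qquad H_n:=\bigcap_{i\le n}\ker y_i^*.$$
There are points $k_n^j\in K\cap H_n\cap\mathbb B_E$ at distance at least $\varepsilon$ from $nC_j+F_n$. The separation theorem gives functionals $\alpha_n^j$ of norm one, vanishing on $F_n$, such that
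$$\langle\alpha_n^j,k_n^j\rangle\ge\varepsilon+n\sup_{C_j}\alpha_n^j.$$
Hence $0\le\sup_{C_j}\alpha_n^j\le1/n$. Multiplying $k_n^j$ by a number in $(0,1]$, we arrange that $\langle\alpha_n^j,k_n^j\rangle=\varepsilon$. All these sequences are weakly null.

Fix $0<\eta<\min(1,\varepsilon/m)$. For each $j$ we extract a subsequence of $(k_n^j,\alpha_n^j)_n$, choosing the pairs one at a time in the lexicographic order of $(n,j)$. By weak nullity we can ensure that
$$\sup_{C_j}\alpha_n^j\le\eta2^{-n},\qquad|\langle\alpha_n^j,k_{n'}^i\rangle|\le\eta2^{-n-n'}\quad\text{for }(n,j)\ne(n',i). \tag{12}$$
The sequences
$$x_n:=\frac1m\sum_ik_n^i,\qquad\varphi_n^j:=\tfrac12(\alpha_n^1-\alpha_n^j)$$
then satisfy $\langle\varphi_n^j,x_n\rangle\to0$. Apply (P) with tolerance $\eta$, and put $u:=\sum a_nx_n$ and $u_j^*:=\sum a_n\alpha_n^j$. In either alternative of (P),
$$\|u\|\le M,\qquad\|u\|\,\|u_1^*-u_j^*\|\le2M\eta.$$
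Because $a_n\ge0$, we have $u\in K$ and $\sup_{C_j}u_j^*\le\eta$. Because $\sum a_n^2=1$, (12) gives $\langle u_1^*,u\rangle\ge\varepsilon/m-\eta>0$. In particular $u\ne0$.

By (11), $w+u/\|u\|=R\sum_jc_j$ with $c_j\in C_j\cap\mathbb B_E$. Since $u_1^*$ vanishes at $w$,
$$\frac\varepsilon m-\eta\le R\|u\|\sum_j\langle u_1^*,c_j\rangle\le R\|u\|\sum_j\big(\eta+\|u_1^*-u_j^*\|\big)\le3mRM\eta.$$
This is false for small $\eta$. ∎

We can now state the consequence for subdifferential calculus. The functions need not be lower semicontinuous.

**Corollary 1.** *Let $f_1,\dots,f_m$ be proper convex functions on $E$, let $\Omega:=\bigcap_j\operatorname{dom}f_j$, and let $\bar x\in\Omega$. If*
$$\emptyset\ne\partial(f_1+\dots+f_m)(\bar x)=\partial f_1(\bar x)+\dots+\partial f_m(\bar x),$$
*then $N_\Omega(\bar x)$ is essentially contained in $\partial f_j(\bar x)$ for some $j$.*

*Proof.* Let $z^*$ be a subgradient of the sum at $\bar x$. Every element of $z^*+N_\Omega(\bar x)$ is one too. The sets $\partial f_j(\bar x)$ are closed and convex, so Theorem 2 applies in $E^*$. ∎

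For indicator functions, this says that one constraint accounts for essentially the whole normal cone.

**Corollary 2.** *Let $C_1,\dots,C_m$ be convex subsets of $E$ with intersection $C$, and suppose that $N_C(\bar x)=\sum_jN_{C_j}(\bar x)$ at some $\bar x\in C$. Then there is an index $j$ with the following property. For each $\varepsilon>0$ there are a closed subspace $H$ of finite codimension and a subspace $F$ of finite dimension in $E^*$ such that*
$$\operatorname{dist}\big(x^*,N_{C_j}(\bar x)+F\big)\le\varepsilon\|x^*\|\qquad\text{for all }x^*\in N_C(\bar x)\cap H.$$

*Proof.* Apply Corollary 1 to the indicator functions and use homogeneity. ∎

These conditions are necessary only. They are automatic in finite dimension, where the formula can fail.

Property (P) also determines the linear operators.

**Proposition 1.** *Every bounded linear operator $T:E\to E$ is the sum of a multiple of the identity and a compact operator.*

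*Proof.* Let $\Lambda\subset\mathbb R^2$ be the set of limits of $(\langle\varphi_n,x_n\rangle,\langle\varphi_n,Tx_n\rangle)$, where $(x_n)$ and $(\varphi_n)$ are weakly null. It is a linear subspace, because two pairs of sequences can be added after they have been spaced out so that the cross terms tend to $0$.

Suppose that $(0,\nu)\in\Lambda$ is produced by sequences in the unit balls, and let $\varepsilon>0$. After extraction, $|\langle\varphi_n,Tx_n\rangle-\nu|\le\varepsilon$ for all $n$, and $\sum_{n\ne n'}|\langle\varphi_n,Tx_{n'}\rangle|\le\varepsilon$. Property (P) gives $|\nu|\le2\varepsilon+\|T\|M\varepsilon$. Hence $\nu=0$, and $\Lambda\subset\mathbb R(1,\lambda)$ for some $\lambda$.

If $T-\lambda\,\mathrm{Id}$ were not compact, there would be a weakly null sequence $(x_n)$ with $\inf\|Tx_n-\lambda x_n\|>0$. Take norming functionals of these vectors, pass to a weakly convergent subsequence and subtract its limit. A further extraction produces a point of $\Lambda$ outside $\mathbb R(1,\lambda)$, a contradiction. ∎

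*Remark 1.* The conclusion of Theorem 2 fails in any reflexive space which carries a strictly singular noncompact operator $S$. By Androulakis and Schlumprecht [1], this includes the Gowers–Maurey space.

Indeed, assume $\|S\|<1$, and take a normalized weakly null sequence $(z_n)$ with $\inf\|Sz_n\|>0$. Strict singularity prevents $\operatorname{dist}(Sz_n,\mathbb Rz_n)$ from tending to $0$ along a subsequence. So, after extraction, $z_1,Sz_1,z_2,Sz_2,\dots$ is a seminormalized basic sequence. The closed span $K$ of the $z_n$ lies in the sum of the closed subspaces $C_\pm:=(\mathrm{Id}\pm S)K$, and the coordinate functionals show that $\inf_n\operatorname{dist}(z_n,C_\pm)>0$. Thus neither quotient map modulo $C_\pm$ is compact on $K$, whereas essential containment would make one of them compact.

## 5. Comparison of qualification conditions.

When the cone is the whole space, the errors in Definition 1 can be removed. The next lemma is a variant of the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [7]. We include a proof.

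**Lemma 5.** *Let $Z$ be a reflexive Banach space and $C\subset Z$ a bounded closed convex set containing $0$. If $Z$ is essentially contained in $C$, then $Z_0:=\operatorname{Vect}C$ is closed and of finite codimension, and $C$ has nonempty interior in $Z_0$.*

*Proof.* Take $r,H,F$ in (1) for $\varepsilon=1/6$. The unit ball of $Z/H$ lies in the convex hull of the images of finitely many vectors of norm at most $2$. So $\mathbb B_Z$ lies in the sum of $3(H\cap\mathbb B_Z)$ and a finite dimensional subspace. Since $C$ is bounded, it follows that
$$\mathbb B_Z\subset3rC+Q+\tfrac12\mathbb B_Z,$$
where $Q$ is a closed ball of a finite dimensional subspace. The set $3rC+Q$ is closed and convex. Comparing support functions gives $\frac12\mathbb B_Z\subset3rC+Q$.

In particular $Z_0$ has a finite dimensional algebraic complement $F_0$. The gauge of the weakly compact set $C-C$ makes $Z_0$ a Banach space, and addition $Z_0\times F_0\to Z$ is then a continuous bijection. By the open mapping theorem, $Z_0$ is closed in $Z$.

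Projecting along $F_0$, we get $\frac12\mathbb B_{Z_0}\subset3rC+Q_0$, where $Q_0$ is a bounded subset of the span of finitely many points $c_i\in C$. The convex hull of $0$ and the $c_i$ has nonempty interior in that span. So $Q_0\subset sC+v$ for some $s>0$ and $v\in Z_0$, and $\frac12\mathbb B_{Z_0}\subset(3r+s)C+v$. ∎

Let $f,g$ be proper convex functions on $E$ and put $Z:=\operatorname{Vect}(\operatorname{dom}f-\operatorname{dom}g)$. By [9, Proposition 1], the condition of Combari, Laghdir and Thibault takes the following form in a normed space:

$(C.Q_1)$ there is $\lambda>0$ such that $0\in\operatorname{int}_Z\big([g\le\lambda]-([f\le\lambda]\cap\lambda\mathbb B_E)\big)$.

The condition of Attouch and Brézis is

$(C.Q_2)$ $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a closed vector subspace.

We compare them with a relative form of the Moreau–Rockafellar condition:

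$(C.Q_3)$ $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)=Z$, and one of the two functions has the following properties. The affine hull of its domain is closed and parallel to a subspace of finite codimension in $Z$. Its restriction to this hull is finite and continuous at a point where the other function is finite.

The relation between the first two conditions is known (see [6, 9]). What is new is that they imply the third.

**Theorem 3.** *For proper lower semicontinuous convex functions on a space with property (P), the conditions $(C.Q_1)$, $(C.Q_2)$ and $(C.Q_3)$ are equivalent.*

*Proof.* Assume $(C.Q_1)$. Then $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)=Z$. The set appearing in $(C.Q_1)$ is closed in $E$, being the difference of a closed convex set and a weakly compact one. It lies in $Z$ and contains a ball of $Z$. Hence $Z$ is closed, which gives $(C.Q_2)$.

Assume $(C.Q_2)$. By convexity the two domains meet, and we translate a common point to $0$. Both domains then lie in $Z$. The bounded closed convex sets
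$$C:=[f\le f(0)+1]\cap\mathbb B_E,\qquad D:=[g\le g(0)+1]\cap\mathbb B_E$$
satisfy $\mathbb R_+(C-D)=Z$. By Lemma 1, Theorem 2 applies in $Z$ to the cone $Z$ and the sets $C$ and $-D$. Exchanging $f$ and $g$ if necessary, we find that $Z$ is essentially contained in $C$.

By Lemma 5, $Z_0:=\operatorname{Vect}C=\operatorname{Vect}(\operatorname{dom}f)$ is closed and of finite codimension in $Z$, and $C$ has an interior point $a$ in $Z_0$. The restriction of $f$ to $Z_0$ is bounded above near $a$, so it is continuous on the interior of its domain. Choose $s>0$, $a'\in\operatorname{dom}f$ and $b\in\operatorname{dom}g$ with $-sa=a'-b$. The point
$$\frac{sa+a'}{1+s}=\frac b{1+s}$$
belongs to that interior and to $\operatorname{dom}g$. This proves $(C.Q_3)$.

Finally assume $(C.Q_3)$, and translate the point of continuity to $0$. Let $Z_0$ be the affine hull in question, and let $z_1,\dots,z_d$ be a basis of a complement of $Z_0$ in $Z$. For small $\rho>0$ and large $\lambda$, the convex set appearing in $(C.Q_1)$ contains $\rho\mathbb B_{Z_0}$ and all the points $\pm\rho z_i$. It is therefore a neighbourhood of $0$ in $Z$. ∎

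**Résumé substantiel en français.** Sous la condition de Moreau–Rockafellar, le cône normal à l'intersection des deux domaines coïncide, sur un hyperplan, avec le cône normal à l'un d'eux. Nous construisons un espace réflexif de dimension infinie dans lequel une forme approchée de cette dissymétrie est inévitable.

L'outil est la propriété (P), qui passe au dual, aux sous-espaces fermés et aux quotients. Elle entraîne qu'un cône convexe fermé inclus dans une somme finie de convexes fermés est essentiellement inclus dans l'un d'eux (Théorème 2). Si la formule exacte de la somme vaut en un point, avec des membres non vides, le cône normal au domaine commun est donc essentiellement inclus dans un seul des sous-différentiels (Corollaire 1). Pour des fonctions convexes propres semi-continues inférieurement sur un tel espace, les conditions d'Attouch–Brézis et de Combari–Laghdir–Thibault équivalent à une condition de Moreau–Rockafellar relative, à un nombre fini de dimensions près (Théorème 3).

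## REFERENCES

1. G. Androulakis and Th. Schlumprecht, *Strictly singular, non-compact operators exist on the space of Gowers and Maurey*, J. London Math. Soc. **64** (2001), 655–674.
2. S.A. Argyros and R.G. Haydon, *A hereditarily indecomposable $\mathcal L_\infty$-space that solves the scalar-plus-compact problem*, Acta Math. **206** (2011), 1–54.
3. S.A. Argyros and P. Motakis, *A dual method of constructing hereditarily indecomposable Banach spaces*, Positivity **20** (2016), 625–662.
4. S.A. Argyros and P. Motakis, *On the complete separation of asymptotic structures in Banach spaces*, Adv. Math. **362** (2020), 106962.
5. H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.
6. D. Azé, *Duality for the sum of convex functions in general normed spaces*, Arch. Math. **62** (1994), 554–561.
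7. J.M. Borwein, Y. Lucet and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal. **7** (2000), 375–393.
8. R.S. Burachik and V. Jeyakumar, *A dual condition for the convex subdifferential sum formula with applications*, J. Convex Anal. **12** (2005), 279–290.
9. C. Combari, M. Laghdir and L. Thibault, *On subdifferential calculus for convex functions defined on locally convex spaces*, Ann. Sci. Math. Québec **23** (1999), 23–36.
10. E. Ernst and M. Théra, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Math. Program. **117** (2009), 149–161.
11. V. Ferenczi, *Quotient hereditarily indecomposable Banach spaces*, Canad. J. Math. **51** (1999), 566–584.
12. W.T. Gowers and B. Maurey, *The unconditional basic sequence problem*, J. Amer. Math. Soc. **6** (1993), 851–874.
13. R.C. James, *Bases and reflexivity of Banach spaces*, Ann. of Math. **52** (1950), 518–527.
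14. B. Maurey and H.P. Rosenthal, *Normalized weakly null sequence with no unconditional subsequence*, Studia Math. **61** (1977), 77–98.
15. E. Odell and Th. Schlumprecht, *On the richness of the set of p's in Krivine's theorem*, Oper. Theory Adv. Appl. **77** (1995), 177–198.
16. S.M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.
17. R.T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.
18. *Reflexive Banach space with scalar-plus-compact property*, preprint, arXiv:2612.20780 (2026).
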